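\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem-non}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\mathrm{T}}

\title{The Exact Approximation Threshold of Nonlinear Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a single neuron by least squares is a basic nonconvex problem. If the slopes of
the activation vary by a factor $\kappa$, a convex surrogate approximates the optimum
within $\kappa$ on arbitrary data. However, the best factor achievable in polynomial time
has remained unknown, even for the leaky ReLU. We determine it. With an $\ell_1$ penalty
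and any monotone Lipschitz activation, it is an explicit function of the secant slopes:
an unfolded shrinkage network attains it, and any smaller factor is NP-hard. For the leaky
ReLU it equals $(\kappa+1)^2/(4\kappa)$. Without the penalty, we determine the threshold
of every bi-Lipschitz activation. It is attained by a semidefinite program and can be
strictly smaller, though never by more than a factor of two.
\end{abstract}

\section{Introduction}

We ask how well a polynomial-time algorithm can minimize
\begin{equation}\label{objective}
  \phi(x)=\|y-f(Ax)\|_2^2+\lambda\|x\|_1,\qquad x\in\R^n,
\end{equation}
where $A\in\R^{m\times n}$ and $y\in\R^m$ are arbitrary, $\lambda\ge0$, and $f$ is a fixed
nondecreasing function applied to each entry. For $\lambda>0$ this is the standard
estimator of sparse nonlinear regression~\cite{yang}. For $\lambda=0$ it is the training
problem of one neuron. We write $\phi^*=\inf\phi$. If all secant slopes of $f$ lie in
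$[L_0,L]$ with $L_0>0$, we call $f$ bi-Lipschitz and put $\kappa=L/L_0$.

The objective can have exponentially many local minima, which led Auer, Herbster and
Warmuth~\cite{auer} to a convex surrogate, the matching loss. GLMtron~\cite{kakade} is
gradient descent on this surrogate. Frei, Cao and Gu~\cite{frei} obtained a constant-factor
approximation for strictly increasing activations and bounded data. The best
distribution-free factor that we know of is $\kappa$, proved for the matching loss by
Gollakota, Gopalan, Klivans and Stavropoulos~\cite{ggks}; their pointwise argument also
applies to~\eqref{objective}. For Gaussian data, the factor can be made an absolute
constant~\cite{zarifis}.

The known lower bounds concern activations that flatten out. Training one sigmoid is
NP-hard~\cite{sima}, and training one ReLU is NP-hard to approximate within an almost
polynomial factor~\cite{goel}. For a class containing both, even improper learners achieve
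no constant factor, under an assumption on refuting XOR formulas~\cite{dkmr}. To our
knowledge, no hardness of approximation was known for any bi-Lipschitz activation. The
threshold of the leaky ReLU could have been anywhere between $1$ and $\kappa$.

A related method is NLISTA, the unfolded network of Song, Cao, Wu, Yan and
Zhang~\cite{song}, which extends LISTA~\cite{gregor} to the recovery of a planted sparse
vector from nonlinear measurements. Their analysis uses the mean value theorem to replace
$f$ by a diagonal matrix of secant slopes, and then chooses weights that cancel this matrix.
Those weights depend on the unknown solution. We compute, also in terms of secant slopes, exactly what is lost when
each squared residual is replaced by its convex envelope, and we prove that every efficient
algorithm suffers the same loss.

Concretely, for $u<w<v$ with $f(u)<f(v)$, let $p=(w-u)/(v-u)$, and let $d_1$ and $d_2$ be
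the secant slopes of $f$ on $[u,w]$ and $[w,v]$. Define the \emph{secant constant}
\begin{equation}\label{rho}
  \rho(f)=\sup_{u<w<v}\ \frac{p\,d_1^2+(1-p)\,d_2^2}{\big(p\,d_1+(1-p)\,d_2\big)^2}
  \in[1,\infty].
\end{equation}
For $\lambda>0$, a shrinkage network achieves the factor $\rho(f)$
(Theorem~\ref{thm:alg}), and every smaller factor is NP-hard (Theorem~\ref{thm:hard}).
For $\lambda=0$ and bi-Lipschitz $f$, the threshold is a second constant
$\rho_0(f)\in[\rho(f)/2,\rho(f)]$, which exceeds $1$ unless $f$ is affine
(Theorem~\ref{thm:zero}). In particular, the linear dependence on $\kappa$ cannot be
removed.

Several of our tools are borrowed. Relaxing separable objectives by convex envelopes is
classical; see~\cite{udell}. Gaussian rounding goes back to~\cite{gw}, and the principle of
turning a rounding gap into matching hardness is familiar from~\cite{raghavendra}. Our
reduction uses the Smooth Label Cover framework of Guruswami, Raghavendra, Saket and
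Wu~\cite{grsw}, as presented by Bri\"et, Regev and Saket~\cite{brs}. The new parts are the
two thresholds, the regression tests that realize them, and the observation that a small
$\ell_1$ penalty removes the advantage of Gaussian rounding.

\section{Algorithm Description}

To see the role of the secants, suppose that $f$ is differentiable and bi-Lipschitz, and
let $x^*$ minimize~\eqref{objective}. As in~\cite{song}, write
$y-f(Ax^*)=\nabla f(\xi)(f^{-1}(y)-Ax^*)$, where $\nabla f(\xi)$ is diagonal. The
first-order condition at $x^*$ then says that $x^*$ also minimizes the convex function
\[
  \|D^{1/2}(f^{-1}(y)-Ax)\|_2^2+\lambda\|x\|_1,\qquad D=\nabla f(Ax^*)\nabla f(\xi).
\]
Thus one unknown diagonal matrix separates~\eqref{objective} from a Lasso. We instead replace the
loss in each row by its convex envelope.

Put $\ell_y(u)=(f(u)-y)^2$. Let $U$ be a grid in $[-B,B]$ of spacing $\Delta$ that contains
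both endpoints. Let $H_i$ be the lower convex hull of the points $(u,\ell_{y_i}(u))$,
$u\in U$. In other words, $H_i(z)$ is the height at $z$ of the lowest chord between grid
points. Its Moreau envelope is
\[
  h_i(z)=\min_{|u|\le B}\Big\{H_i(u)+\frac{(z-u)^2}{2\Delta}\Big\},\qquad z\in\R,
\]
and $h_i'$ is an explicit piecewise linear function. Starting from $x^{(0)}=0$, each layer
of the network computes
\begin{equation}\label{network}
  x^{(t+1)}=\eta\big(x^{(t)}-\beta A^\tr h'(Ax^{(t)}),\ \beta\lambda\big),
  \qquad \beta=\Delta/\|A\|_F^2,
\end{equation}
where $h'(z)=(h_i'(z_i))_i$ and $\eta(\cdot,\theta)$ is soft thresholding at level
$\theta$. The vector $-h'(Ax^{(t)})$ takes the place of the reweighted residual in NLISTA.
No training is needed.

When $\lambda=0$, we can also use second moments. Take a vector $z$ and a symmetric matrix
$X\succeq zz^\tr$, with $z$ and the columns of $X$ in the range of $A$, and take probability
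vectors $p_1,\dots,p_m$ on $U$. Solve the semidefinite program
\begin{equation}\label{sdp}
  \min\sum_{i}\sum_{u\in U}p_i(u)\ell_{y_i}(u)\quad\text{s.t.}\quad
  \Big|\sum_u p_i(u)u-z_i\Big|\le\Delta,\quad
  \Big|\sum_u p_i(u)u^2-X_{ii}\Big|\le2B\Delta .
\end{equation}
Then, for each $\tau$ on a grid, draw several standard Gaussian vectors $g$, solve
\begin{equation}\label{round}
  Ax=z+\tau(X-zz^\tr)^{1/2}g,
\end{equation}
and return the best $x$ found.

\section{Approximation Analysis}

We begin with the assumptions on $f$. None is made on $A$ or $y$.

\begin{assume}\label{as:f}
The function $f:\R\to\R$ is nondecreasing, nonconstant and $L$-Lipschitz. At a rational
point it can be evaluated in time polynomial in the input length and the number of bits
requested.
\end{assume}

\begin{assume}\label{as:bi}
There is $L_0>0$ with $f(v)-f(u)\ge L_0(v-u)$ for all $u<v$.
\end{assume}

The two main results for $\lambda>0$ need only Assumption~\ref{as:f}. Let $M\ge1$ bound the
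absolute values of the entries of $A$ and $y$, and also $\lambda$ and $1/\lambda$ if
$\lambda>0$. A \emph{$C$-approximation} takes rational data and $\delta\in(0,1]$ and returns
$x$ with
\[
  \phi(x)\le C\phi^*+\delta,
\]
in time polynomial in the input length, $M$ and $1/\delta$. A randomized one must succeed
with probability $2/3$. This is the usual form of guarantee in agnostic learning. We
suppress round-off in the algorithms, since polynomially many bits of precision affect only
$\delta$.

Three lemmas prepare the theorems. The first identifies the cost of the convex envelope.

\begin{lemma}\label{lem:secant}
Let Assumption~\ref{as:f} hold.
\begin{enumerate}
\item[(a)] If $\rho(f)<\infty$, then $\ell_y(\E R)\le\rho(f)\,\E\ell_y(R)$ for every $y$ and
every finitely supported random variable $R$.
\item[(b)] If $1\le C<\rho(f)$, then $\ell_y(\E R)>C\,\E\ell_y(R)$ for some rational $y$ and
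some two-valued $R$ with rational values and probabilities.
\item[(c)] Under Assumption~\ref{as:bi}, $\rho(f)\le K:=(\kappa+1)^2/(4\kappa)$.
\end{enumerate}
\end{lemma}

All proofs are in the supplementary material. Part (a) drives the algorithm, and part (b)
supplies the gadget for the lower bound.

To treat $\lambda=0$ as well, we allow mixtures of gadgets. A \emph{test} is a finitely
supported random pair $(J,R)$, with $R$ real, together with a target $y_j$ for each value
$j$ of $J$. Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $R$ given $J=j$, and
put $\bar\sigma^2=\E\sigma_J^2$. With $G$ an independent standard Gaussian, define
\[
  Y=\E\,\ell_{y_J}(R),\qquad Z(\tau)=\E\,\ell_{y_J}(\mu_J+\tau\sigma_JG).
\]
Given $J$, let $R_1,R_2,\dots$ be independent copies of $R$. For $x_0\in\R$ and
$b\in\R^N$, define
\[
  F(x_0,b)=\E\,\ell_{y_J}\Big(\mu_Jx_0+\sum_{l=1}^Nb(l)(R_l-\mu_J)\Big).
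\]
This is a weighted nonlinear least squares objective in $(x_0,b)$. It equals $Y$ when
$x_0=1$ and $b$ is a standard basis vector.

\begin{lemma}\label{lem:flat}
Let Assumption~\ref{as:f} hold, and fix a test and $Q,\epsilon>0$. There is $\nu>0$,
independent of $N$, such that $|F(x_0,b)-Z(\|b\|_2)|\le\epsilon/2$ whenever
$\|b\|_2\le Q$, $\|b\|_\infty\le\nu$ and $|x_0-1|\le\nu$.
\end{lemma}

Hence a vector with no large entry acts like Gaussian noise. If its $\ell_1$ norm is also
bounded, then $\|b\|_2^2\le\|b\|_1\|b\|_\infty$ is small and the noise disappears. This is
why the penalty changes the threshold.

\begin{lemma}\label{lem:lc}
For all $\epsilon,Q,\nu>0$ there is $N$ for which the following problem is NP-hard. Given a
finite set $V$ and a list of linear forms with coefficients in $\{0,\pm1\}$ in variables
$b_v\in\R^N$, $v\in V$, distinguish between these cases.
\begin{enumerate}
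\item[Yes:] All the forms vanish at some choice of standard basis vectors $b_v$.
\item[No:] Whenever all the forms are at most $\nu/4$ in absolute value, fewer than
$\epsilon|V|$ indices $v$ satisfy both $\|b_v\|_2\le Q$ and $\|b_v\|_\infty>\nu$.
\end{enumerate}
\end{lemma}

This is the decoding argument of~\cite{grsw,brs} with a tolerance added. The tolerance lets
us impose the constraints through rows of $A$. We can now state the results.

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{as:f} hold, $\lambda>0$ and $\rho(f)<\infty$. For $\delta\in(0,1]$ there
are explicit $B$, $1/\Delta$ and $T$, polynomial in $m,n,M,1/\delta$, for which
\eqref{network} satisfies
\[
  \phi(x^{(T)})\le\rho(f)\,(\phi^*+\delta).
\]
Moreover, for $\epsilon\in(0,1]$, a point with
$\phi(x)\le\rho(f)((1+\epsilon)\phi^*+\delta)$ can be found in time polynomial in the input
length, $1/\epsilon$ and $\log(1/\delta)$.
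\end{theorem}

\begin{theorem}\label{thm:hard}
Let Assumption~\ref{as:f} hold and $1\le C<\rho(f)$. Problem~\eqref{objective} with
$\lambda>0$ has no $C$-approximation unless $\mathrm{P}=\mathrm{NP}$, and no randomized one
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when $\lambda$, $M$ and $\delta$
are constants depending only on $f$ and $C$.
\end{theorem}

So in the worst case, no efficiently trained network of polynomial size has a better factor
than~\eqref{network}. For the unpenalized problem, define
\begin{equation}\label{rho0}
  \rho_0(f)=\max\Big\{1,\ \sup_{\text{tests with }\bar\sigma>0}\ \min_{\tau\ge0}
  \frac{Z(\tau)}{Y}\Big\}.
\end{equation}

\begin{theorem}\label{thm:zero}
Let Assumptions~\ref{as:f} and~\ref{as:bi} hold and $\lambda=0$.
\begin{enumerate}
\item[(a)] The method \eqref{sdp}--\eqref{round} is a randomized
$\rho_0(f)$-approximation.
\item[(b)] For $1\le C<\rho_0(f)$, there is no $C$-approximation unless
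$\mathrm{P}=\mathrm{NP}$, and no randomized one unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, even for constant $M$ and $\delta$.
\item[(c)] $\rho(f)/2\le\rho_0(f)\le\rho(f)$, and $\rho_0(f)>1$ unless $f$ is affine.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, linear regression is the only bi-Lipschitz case with
a polynomial-time approximation scheme.

\section{Examples}

We now evaluate the thresholds for some common activations. All the values below are
derived analytically.

\begin{proposition}\label{prop:leaky}
For the leaky ReLU $f(u)=\max\{u,u/\kappa\}$ with $\kappa>1$,
\[
  \rho(f)=K=\frac{(\kappa+1)^2}{4\kappa},\qquad
  K\Big(1-\frac{(\kappa-1)^2}{\pi(\kappa^2+1)}\Big)\le\rho_0(f)\le K,\qquad
  \lim_{\kappa\to1}\frac{\rho_0(f)-1}{K-1}=\frac{2}{8-\pi}.
\]
\end{proposition}

Since $2/(8-\pi)<0.42$, the two thresholds differ when $\kappa$ is close to $1$. The
proposition also gives $\rho_0(f)>0.17\kappa$. A proper agnostic learner can be run on the
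uniform distribution over the rows of a hard instance, with accuracy $\delta/m$. These rows
have bounded entries and labels, and the planted solution is a $0/1$ vector. Hence, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time distribution-free proper learner for
the leaky ReLU has error $0.17\kappa\cdot\mathrm{opt}+\delta$. Among proper learners, the
bound of~\cite{ggks} therefore has the right order. Section~\ref{sec:baseline} sharpens that
bound from $\kappa$ to $K$. So the matching loss, with the right shrinkage level, is already
optimal for the penalized leaky ReLU.

For other activations, $\rho(f)$ can be far smaller than $K$. By~\eqref{rho}, $\rho(f)$ is
at most the supremum, over intervals, of the maximum of $f'$ divided by its mean. Take
$f(u)=u+\cos u$, for which $\kappa=\infty$. Then $f'$ lies between $2d^2/\pi^2$ and $d^2/2$,
where $d(u)$ is the distance from $u$ to $\pi/2+2\pi\mathbb{Z}$. On any interval, the
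maximum of $d^2$ is at most an absolute constant times its mean. Hence $\rho(f)$ is finite.

For $f(u)=2u+\cos u$, the example used in~\cite{yang,song}, the triple $(0,\pi,2\pi)$ gives
$\rho(f)\ge1+\pi^{-2}$. Finally, if $f$ is bounded below, fix $w<v$ with $f(w)<f(v)$ and let
$u\to-\infty$. The quotient in~\eqref{rho} diverges, so every constant factor is NP-hard
when $\lambda>0$. Table~\ref{table} collects these examples.

\begin{table}[ht]
\centering
\caption{The previous factor and the thresholds. A dash means that
Assumption~\ref{as:bi} fails.}\label{table}
\begin{tabular}{lccc}
\toprule
$f(u)$ & $\kappa$ & $\rho(f)$, for $\lambda>0$ & $\rho_0(f)$, for $\lambda=0$\\
\midrule
$\max\{u,u/5\}$ & $5$ & $1.8$ & in $[1.44,\,1.8]$\\
$\max\{u,u/100\}$ & $100$ & $25.5025$ & in $[17.5,\,25.5025]$\\
$2u+\cos u$ & $3$ & in $[1.10,\,4/3]$ & in $(1,\,4/3]$\\
$u+\cos u$ & $\infty$ & finite & --\\
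ReLU, sigmoid, softplus & $\infty$ & $\infty$ & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have determined the polynomial-time approximation threshold of $\ell_1$-penalized
nonlinear least squares for every monotone Lipschitz activation, and that of the
unpenalized problem for every bi-Lipschitz activation. The first is read off from the secant
slopes. The second is given by the variational formula~\eqref{rho0}, for which we have no
closed form. Our hard instances have adversarial designs, so they do not conflict with
recovery guarantees for incoherent or random matrices. The threshold for improper learners,
which need not output a vector $x$, remains open.

\newpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Lemma~\ref{lem:secant}}

\begin{proof}
Let $R$ equal $v$ with probability $p\in(0,1)$ and $u<v$ otherwise, and put $w=\E R$. If
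$f(u)=f(v)$, then $f$ is constant on $[u,v]$ and (a) is trivial. Otherwise let
\[
  q=\frac{f(w)-f(u)}{f(v)-f(u)}=\frac{p\,d_1}{p\,d_1+(1-p)d_2}.
\]
The quotient in~\eqref{rho} equals
\[
  \chi=\frac{q^2}{p}+\frac{(1-q)^2}{1-p}=1+\frac{(q-p)^2}{p(1-p)}.
\]
Since $f(w)-y=q(f(v)-y)+(1-q)(f(u)-y)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
  \ell_y(w)\le\chi\,\big(p\,\ell_y(v)+(1-p)\,\ell_y(u)\big).
\end{equation}
This is (a) for two-valued $R$. For general $R$, consider the lower convex hull of the
points $(r,\ell_y(r))$ with $r$ in the support. Its height at $\E R$ is at most
$\E\ell_y(R)$ and is a mixture of at most two of the points. So (a) follows.

For (b), choose a triple with $\chi>C\ge1$. Then $q\ne p$, so $q/p\ne(1-q)/(1-p)$, and the
equations
\[
  f(v)-y=c\,\frac qp,\qquad f(u)-y=c\,\frac{1-q}{1-p}
\]
have a solution $(c,y)$ with $c\ne0$. For this $y$, \eqref{cs} is an equality between
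positive numbers. Hence $\ell_y(\E R)>C\,\E\ell_y(R)$. By continuity, this persists for
nearby rational $u,v,p,y$.

Part (c) is Kantorovich's inequality. Every $d\in[L_0,L]$ satisfies
$d^2\le(L_0+L)d-L_0L$. With $\bar d=pd_1+(1-p)d_2$, the numerator in~\eqref{rho} is
therefore at most $(L_0+L)\bar d-L_0L\le\bar d^{\,2}(L_0+L)^2/(4L_0L)=K\bar d^{\,2}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:flat}}

\begin{proof}
Otherwise there is a sequence of counterexamples, of any dimensions, with $x_0\to1$,
$\|b\|_\infty\to0$ and $\|b\|_2\to\tau\in[0,Q]$. Condition on $J=j$. The summands of
$\sum_lb(l)(R_l-\mu_j)$ are independent, centered and bounded by $O(\|b\|_\infty)$, and
their total variance tends to $\tau^2\sigma_j^2$. By Lindeberg's theorem, or by Chebyshev's
inequality if $\tau\sigma_j=0$, the sum converges in law to $\tau\sigma_jG$. Its fourth
moments are $O(Q^4)$, and $\ell_{y_j}$ is continuous with at most quadratic growth. So the
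expectations converge, and $F(x_0,b)\to Z(\tau)$. As $Z$ is continuous, also
$Z(\|b\|_2)\to Z(\tau)$, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:lc}}

A Smooth Label Cover instance is a regular graph $(V,\mathcal E)$ with a map
$\pi_{ev}:[N]\to[N']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling
$(l_v)_{v\in V}$ satisfies $e=(v,v')$ if $\pi_{ev}(l_v)=\pi_{ev'}(l_{v'})$.

\begin{theorem-non}[\cite{grsw}; Theorem 2.1 of \cite{brs}]
Fix $\epsilon,\zeta,\gamma>0$. There are integers $N,N',k$, with $k$ depending only on
$\zeta$, such that it is NP-hard to distinguish instances in which some labeling satisfies
all edges from those in which every labeling satisfies less than a $\zeta$ fraction. The
instances have three further properties:
\begin{enumerate}
\item[(i)] for each $v$ and $l_1\ne l_2$, at most a $\gamma$ fraction of the edges $e$ at
$v$ have $\pi_{ev}(l_1)=\pi_{ev}(l_2)$;
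\item[(ii)] every fiber of every $\pi_{ev}$ has at most $k$ elements;
\item[(iii)] every set of at least $\epsilon|V|$ vertices spans at least
$\epsilon^2|\mathcal E|/2$ edges.
\end{enumerate}
\end{theorem-non}

\begin{proof}[Proof of Lemma~\ref{lem:lc}]
We follow Section 3.3 of~\cite{brs}. We may assume $\epsilon<1$ and $\nu<Q$. Put
$s=16Q^2/\nu^2$ and $\zeta=\epsilon^2/(4s^2)$. This determines $k$, and we put
$\gamma=\epsilon^2/(4k^4s^2)$. For each edge $e=(v,v')$ and each $l'\in[N']$, include the
form
\[
  \sum_{l\in\pi_{ev}^{-1}(l')}b_v(l)-\sum_{l\in\pi_{ev'}^{-1}(l')}b_{v'}(l).
\]
A labeling that satisfies all edges gives basis vectors at which all these forms vanish.

Conversely, suppose that all forms are at most $\nu/4$ in absolute value, and that
$V'=\{v:\|b_v\|_2\le Q,\ \|b_v\|_\infty>\nu\}$ has at least $\epsilon|V|$ elements. For
$v\in V'$ let
\[
  S_v=\{l:|b_v(l)|\ge\nu/4\},\qquad S_v'=\{l:|b_v(l)|\ge\nu/(4k)\}.
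\]
Then $1\le|S_v|\le s$ and $|S_v'|\le k^2s$. By (i), $\pi_{ev}$ fails to be injective on
$S_v'$ for at most a fraction $\gamma k^4s^2/2=\epsilon^2/8$ of the edges at $v$. Discarding
such edges for all $v\in V'$ removes at most $\epsilon^2|\mathcal E|/4$ edges. By (iii), at
least $\epsilon^2|\mathcal E|/4$ edges inside $V'$ remain.

Let $e=(v,v')$ be one of them. Choose $l$ with $|b_v(l)|>\nu$, and put $l'=\pi_{ev}(l)$. The
other labels in the fiber of $l'$ at $v$ lie outside $S_v'$, so by (ii) they contribute less
than $\nu/4$. Hence the fiber sum at $v$ exceeds $3\nu/4$ in absolute value, and the fiber
sum at $v'$ exceeds $\nu/2$. In the latter sum, the labels outside $S'_{v'}$ contribute less
than $\nu/4$, and at most one label lies in $S'_{v'}$. So such a label exists, and it
belongs to $S_{v'}$.

Now give each $v\in V'$ an independent uniform label from $S_v$. Each remaining edge is
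satisfied with probability at least $s^{-2}$. Some labeling therefore satisfies at least a
fraction $\epsilon^2/(4s^2)=\zeta$ of all edges, which is impossible in a No instance.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Assume $A\ne0$, write $\rho=\rho(f)$, and put
\[
  r=\frac{\phi(0)+1}{\lambda},\qquad B=Mr,\qquad \Lambda=2L(LB+|f(0)|+M).
\]
Choose $\Delta$ with $m\Delta(\Lambda+\Lambda^2)\le\delta/2$, and $T\ge r^2/(\beta\delta)$.
Note that $\|x\|_1\le r$ implies $\|Ax\|_\infty\le B$. This applies to any minimizer $x^*$
of $\phi$.

On $[-B,B]$ each $\ell_{y_i}$ is $\Lambda$-Lipschitz. So is $H_i$, whose pieces are chords
of $\ell_{y_i}$. On this interval we have
\begin{equation}\label{sandwich}
  \ell_{y_i}\le\rho H_i,\qquad
  H_i-\Lambda^2\Delta/2\le h_i\le H_i\le\ell_{y_i}+\Lambda\Delta ,
\end{equation}
where the first inequality is Lemma~\ref{lem:secant}(a). On all of $\R$, $h_i$ is convex and
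nonnegative, and $h_i'$ is $(1/\Delta)$-Lipschitz. Thus \eqref{network} is the proximal
gradient method, with a valid step size, for
\[
  \Psi(x)=\sum_ih_i((Ax)_i)+\lambda\|x\|_1 .
\]
Since $\Psi(0)\le\phi(0)+1$, minimizers of $\Psi$ have norm at most $r$. By Theorem~3.1
of~\cite{beck}, $\Psi(x^{(T)})\le\min\Psi+r^2/(2\beta T)$. Therefore
\[
  \Psi(x^{(T)})\le\Psi(x^*)+\delta/2\le\phi^*+m\Lambda\Delta+\delta/2\le\phi(0)+1 .
\]
In particular $\|x^{(T)}\|_1\le r$, so \eqref{sandwich} applies at $Ax^{(T)}$. As
$\rho\ge1$,
\[
  \phi(x^{(T)})\le\rho\big(\Psi(x^{(T)})+m\Lambda^2\Delta/2\big)\le\rho(\phi^*+\delta).
\]

For the second claim, use a separate grid for each row. Starting from $[-B,B]$, bisect any
cell on which $\max\ell_{y_i}>(1+\epsilon)\min\ell_{y_i}+\delta/m$. Since $f$ is monotone,
this condition can be checked from the endpoints. Cells shorter than $\delta/(m\Lambda)$ are
never split, so the depth is $O(\log(2+mB\Lambda/\delta))$. The function $\ell_{y_i}$ has at
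most two monotone pieces. On each piece, the maxima of the split cells of a given depth
exceed $\delta/m$ and successively differ by a factor of at least $1+\epsilon$. So each
depth has $O(\epsilon^{-1}\log(2+m\max\ell_{y_i}/\delta))$ split cells, and the grid has
polynomial size.

The hull for this grid satisfies
$\ell_{y_i}/\rho\le H_i\le(1+\epsilon)\ell_{y_i}+\delta/m$. Minimizing
$\sum_iH_i((Ax)_i)+\lambda\|x\|_1$ subject to $\|Ax\|_\infty\le B$ is a linear program, and
its solution has the stated value.
\end{proof}

\section{Proof of Theorems~\ref{thm:hard} and~\ref{thm:zero}(b)}

Under Assumption~\ref{as:bi}, the identity $\Var S=\frac12\E(S-S')^2$, with $S'$ an
independent copy of $S$, gives $L_0^2\Var S\le\Var f(S)\le L^2\Var S$. Conditioning on $J$,
we get
\begin{equation}\label{coercive}
  Y\ge L_0^2\bar\sigma^2,\qquad Z(\tau)\ge L_0^2\bar\sigma^2\tau^2,\qquad
  F(x_0,b)\ge L_0^2\bar\sigma^2\|b\|_2^2 .
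\end{equation}
So when $\bar\sigma>0$, the minimum in~\eqref{rho0} is attained, and it is continuous in the
values, probabilities and targets of the test.

\begin{proof}
\emph{Choice of constants.} In the penalized case, take the test from
Lemma~\ref{lem:secant}(b), with $J$ constant, and put $Z_*=Z(0)$. In the unpenalized case,
take a test with rational data, $\bar\sigma>0$ and $\min_\tau Z(\tau)>CY$, and put
$Z_*=\min_\tau Z(\tau)$. In both cases $Z_*>CY$.

Let $\epsilon>0$ be a small rational. Put $Q=Z_*/\epsilon^2$ in the penalized case and
$Q=(Z_*/(\epsilon L_0^2\bar\sigma^2))^{1/2}$ in the unpenalized case. Call $b$
\emph{bounded} if $\|b\|_1\le Q$ in the first case, and if $\|b\|_2\le Q$ in the second.
Either condition implies $\|b\|_2\le Q$. By Lemma~\ref{lem:flat}, there is $\nu>0$ such that
\begin{equation}\label{flatcost}
  F(x_0,b)\ge Z_*-\epsilon\quad
  \text{if $b$ is bounded, $\|b\|_\infty\le\nu$ and $|x_0-1|\le\nu$}.
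\end{equation}
In the penalized case this uses $\|b\|_2^2\le Q\nu$ and the continuity of $Z$ at $0$. Apply
Lemma~\ref{lem:lc} with $\epsilon,Q,\nu$, which fixes $N$.

The range of $f$ is a nontrivial interval, and only countably many of its points have more
than one preimage. So there is $c\ne0$ such that
\[
  f(c-\vartheta)<f(c)<f(c+\vartheta),\qquad\text{where }\vartheta=\nu\min\{|c|,1/8\}.
\]
By continuity we may take $c$ rational. Let $\alpha>0$ be the smaller of the two gaps, and
fix an integer $W>Z_*/\alpha^2$. Let $P$ be a common denominator of the probabilities of the
outcomes of $(J,R_1,\dots,R_N)$. None of these constants depends on the instance.

\emph{The instance.} The unknown is $x=(x_0,(b_v)_{v\in V})$. As in~\cite{goel}, the
coordinate $x_0$ simulates a constant. We describe each row of $A$ by its linear form.
\begin{itemize}
\item For each $v$ and each outcome $(j,r_1,\dots,r_N)$, there is a test row
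$\mu_jx_0+\sum_lb_v(l)(r_l-\mu_j)$ with target $y_j$. Its multiplicity is $P$ times the
probability of the outcome.
\item There is a constraint row $cx_0$, and a constraint row $cx_0+g(b)$ for each form $g$
of Lemma~\ref{lem:lc}. Each has target $f(c)$ and multiplicity $PW|V|$.
\end{itemize}
Put $\lambda=\epsilon P$ in the penalized case and $\lambda=0$ otherwise. The instance has
polynomial size and bounded entries. The normalized objective $\bar\phi=\phi/(P|V|)$ is
\[
  \bar\phi(x)=\frac1{|V|}\sum_vF(x_0,b_v)
  +W\Big(\ell_{f(c)}(cx_0)+\sum_g\ell_{f(c)}(cx_0+g(b))\Big)
  +\frac{\lambda\|x\|_1}{P|V|}.
\]

\emph{Yes instances.} Take $x_0=1$ and the basis vectors given by Lemma~\ref{lem:lc}. Each
$F(x_0,b_v)$ equals $Y$, the constraint rows cost nothing, and $\|x\|_1=|V|+1$. So
$\inf\bar\phi\le Y+2\epsilon$.

\emph{No instances.} We claim that $\bar\phi(x)\ge(1-2\epsilon)(Z_*-\epsilon)$ for every
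$x$. We may assume $\bar\phi(x)\le Z_*$. Then every constraint row has loss less than
$\alpha^2$, so its argument is within $\vartheta$ of $c$. It follows that $|x_0-1|\le\nu$
and that $|g(b)|\le2\vartheta\le\nu/4$ for every $g$.

At most $\epsilon|V|$ of the $b_v$ are not bounded. This is Markov's inequality, applied to
$\epsilon\sum_v\|b_v\|_1\le Z_*|V|$ in the penalized case, and to
$L_0^2\bar\sigma^2\sum_v\|b_v\|_2^2\le Z_*|V|$, which follows from~\eqref{coercive}, in the
other. By Lemma~\ref{lem:lc}, fewer than $\epsilon|V|$ of the bounded $b_v$ have
$\|b_v\|_\infty>\nu$. So \eqref{flatcost} applies to at least $(1-2\epsilon)|V|$ indices,
which proves the claim.

\emph{The gap.} Replace the target $f(c)$ by a rational within $\epsilon/m$ of it. This
moves $y$ by at most $\epsilon$ in Euclidean norm, and so changes $\bar\phi(x)^{1/2}$ by at
most $\epsilon$ for every $x$. As $\epsilon\to0$, the resulting bounds for Yes and No
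instances tend to $Y$ and $Z_*>CY$. Fix $\epsilon$ so small that the No bound exceeds $C$
times the Yes bound by more than $2\epsilon$. Running a $C$-approximation with
$\delta=\epsilon$ and evaluating its output then distinguishes the two cases of
Lemma~\ref{lem:lc}.
\end{proof}

\section{Proof of Theorem~\ref{thm:zero}(a) and (c)}

\begin{proof}[Proof of (c)]
Lemma~\ref{lem:secant}(a), applied conditionally on $J$, gives $Z(0)\le\rho(f)Y$. So
$\rho_0(f)\le\rho(f)$. Since $f$ is monotone, $\ell_y(w+sG)\ge\ell_y(w)$ with probability at
least $1/2$. Thus $Z(\tau)\ge Z(0)/2$, and Lemma~\ref{lem:secant}(b) gives
$\rho_0(f)\ge\rho(f)/2$.

If $f$ is not affine, some triple has $d_1\ne d_2$, so $\rho(f)>1$. Hence there are $y$ and
$w$ with $\ell_y(w)>H(w)$, where $H$ is the convex envelope of $\ell_y$ on $\R$. The
function $\ell_y-H$ is continuous, nonnegative, and positive at $w$. So for every $s\ge0$,
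\[
  \E\,\ell_y(w+sG)>\E H(w+sG)\ge H(w).
\]
The left side is continuous in $s$ and tends to infinity, so its minimum exceeds $H(w)$. Now
$H(w)$ is the infimum of $\E\ell_y(R)$ over finitely supported $R$ with mean $w$. Choose
such an $R$ with $\E\ell_y(R)$ below that minimum. It is not constant, and it shows that
$\rho_0(f)>1$.
\end{proof}

\begin{proof}[Proof of (a)]
Write $\rho_0=\rho_0(f)\le K$. By Assumption~\ref{as:bi} a minimizer $x^*$ exists, and
$z^*=Ax^*$ satisfies $L_0\|z^*\|_2\le\|f(z^*)-f(0)\|_2\le2\phi(0)^{1/2}$. Take
$B=1+2\phi(0)^{1/2}/L_0$ and $\Lambda=2L(LB+|f(0)|+M)$. Let $\Delta\le1$ satisfy
$2m\Lambda\Delta\le1$; it will be decreased below.

Consider $z=z^*$ and $X=z^*z^{*\tr}$, with $p_i$ the point mass at the grid point nearest to
$z_i^*$. This satisfies the moment constraints of~\eqref{sdp} with half the tolerance, and
its value is at most $\phi^*+m\Lambda\Delta$. Because of this slack, the feasible set, which
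is bounded, contains a ball of inverse polynomial radius in its affine hull. The ellipsoid
method~\cite{gls} therefore finds a feasible solution of value at most
$\phi^*+2m\Lambda\Delta$ in polynomial time.

This solution defines a test, with $J$ uniform on $[m]$ and $R\sim p_J$. Multiply its $Y$
and $Z$ by $m$, so that $Y$ is the value of the solution. For $\epsilon\in(0,1)$ put
$\tau_{\max}=(K(\phi(0)+1))^{1/2}/(L_0\epsilon)$. We claim that some
$\tau\in[0,\tau_{\max}]$ satisfies
\begin{equation}\label{goodtau}
  Z(\tau)^{1/2}\le(\rho_0Y)^{1/2}+L\epsilon .
\end{equation}
If $\sum_i\sigma_i^2\le\epsilon^2$, then $\tau=0$ works, by the triangle inequality in
$L^2$. Otherwise the minimizing $\tau$ satisfies
$L_0^2\epsilon^2\tau^2\le Z(\tau)\le\rho_0Y\le K(\phi(0)+1)$, by~\eqref{coercive}
and~\eqref{rho0}. This proves the claim.

The $i$th coordinate of~\eqref{round} has the law of $z_i+\tau s_iG$, where
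$s_i^2=X_{ii}-z_i^2$. The constraints give $|z_i-\mu_i|\le\Delta$ and
$|s_i^2-\sigma_i^2|\le5B\Delta$, and hence $|s_i-\sigma_i|\le(5B\Delta)^{1/2}$. Also
$\sigma_i\le B$. Round the $\tau$ of~\eqref{goodtau} down to a multiple of $\Delta$. By the
triangle inequality in $L^2$, the resulting random $x$ satisfies
\[
  (\E\phi(x))^{1/2}\le\big(\rho_0(\phi^*+2m\Lambda\Delta)\big)^{1/2}+L\epsilon
  +L\sqrt m\,\big((B+1)\Delta+\tau_{\max}(5B\Delta)^{1/2}\big).
\]
Choosing first $\epsilon$ and then $\Delta$ inverse polynomially small gives
$\E\phi(x)\le\rho_0\phi^*+\delta/2$. By Markov's inequality, one draw satisfies
$\phi(x)\le\rho_0\phi^*+\delta$ with probability at least $\delta/(2K\phi(0)+2)$. It
suffices to make polynomially many draws for each multiple of $\Delta$ in
$[0,\tau_{\max}]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:leaky}}

\begin{proof}
Rescaling $f$ changes neither threshold. So take $f(u)=u+\omega|u|$ with
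$\omega=(\kappa-1)/(\kappa+1)$. Then $K=1/(1-\omega^2)$.

\emph{The value of $\rho$ and the bounds on $\rho_0$.} The triple $(-p,0,1-p)$ with
$p=(1+\omega)/2$ has quotient $K$ in~\eqref{rho}. With Lemma~\ref{lem:secant}(c), this gives
$\rho(f)=K$, and so $\rho_0(f)\le K$. Use the corresponding $R$, which has mean zero, with
the target $y$ that gives equality in~\eqref{cs}. Then $Y=y^2/K>0$. By positive
homogeneity,
\[
  Z(\tau)=\E(\tau\sigma f(G)-y)^2\ge y^2\Big(1-\frac{(\E f(G))^2}{\E f(G)^2}\Big)
  =y^2\Big(1-\frac{2\omega^2}{\pi(1+\omega^2)}\Big).
\]
Since $2\omega^2/(1+\omega^2)=(\kappa-1)^2/(\kappa^2+1)$, this is the stated lower bound.

\emph{The limit, from below.} Let $a=4/(8-\pi)$, and consider the following test. With
probability $a$, $R$ is a uniform sign and the target is $1/(a\omega)$. With probability
$1-a$, $R$ takes each of the values $\pm r^{-1/2}$ with probability $r/2$ and is zero
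otherwise, and the target is $-1/(a\omega)$. Both conditional laws are symmetric with
variance one. As $r\to0$ we have $Y\to(a\omega)^{-2}-1+\omega^2$, while
\[
  Z(\tau)=\frac1{(a\omega)^2}-2\tau\sqrt{\frac2\pi}\,\frac{2a-1}{a}+\tau^2(1+\omega^2)
  \ge\frac1{(a\omega)^2}-\frac{2(2a-1)^2}{\pi a^2}.
\]
Hence
\[
  \rho_0(f)\ge1+\Big(a^2-\frac2\pi(2a-1)^2\Big)\omega^2-O(\omega^4)
  =1+\frac{2\omega^2}{8-\pi}-O(\omega^4).
\]

\emph{The limit, from above.} Fix $\tau=(\pi/8)^{1/2}$ and put $g(\mu)=\E|\mu+\tau G|$, so
that $g(0)=1/2$. We claim that for $\mu\ge0$,
\begin{equation}\label{g}
  \sqrt{1+\mu^2}-\tfrac12\le g(\mu)\le\mu+\tfrac12 .
\end{equation}
The upper bound is the triangle inequality. For $\mu\ge3/4$, the lower bound follows from
$g(\mu)\ge\mu$. On $[0,3/4]$, the derivative $g'(\mu)=\Pr(|\tau G|\le\mu)$ is concave, with
$g'(0)=0$ and $g'(3/4)\ge\Pr(|G|\le1.19)>3/4$. So $g'(\mu)\ge\mu$ there, and
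$g(\mu)\ge(1+\mu^2)/2\ge\sqrt{1+\mu^2}-1/2$.

Let $R$ have mean $\mu$ and variance $\sigma^2$, and put $S=f(R)$ and
$S'=f(\mu+\tau\sigma G)$. Since $|\mu|\le\E|R|\le(\mu^2+\sigma^2)^{1/2}$, rescaling
\eqref{g} gives $|\E S-\E S'|\le\omega\sigma/2$. Also $\Var S-\Var S'\ge\theta\sigma^2$,
where $\theta=(1-\omega)^2-(1+\omega)^2\pi/8$ is positive for small $\omega$. By
Cauchy--Schwarz, for every $y$,
\[
  (\E S'-y)^2\le\Big(1+\frac{\omega^2}{4\theta}\Big)\big((\E S-y)^2+\theta\sigma^2\big).
\]
Adding $\Var S'$ gives $\E(S'-y)^2\le(1+\omega^2/(4\theta))\,\E(S-y)^2$. Averaging over $J$
shows that $\rho_0(f)\le1+\omega^2/(4\theta)$. As $\omega\to0$ we have
$4\theta\to(8-\pi)/2$ and $K-1\sim\omega^2$, which completes the proof.
\end{proof}

\section{The Details of the Baseline Algorithm}\label{sec:baseline}

The secant substitution of~\cite{song} also gives the sharp worst-case factor of the
matching loss.

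\begin{proposition}
Under Assumptions~\ref{as:f} and~\ref{as:bi}, let $\beta>0$ and $\lambda\ge0$. Every
solution of
\[
  x=\eta\Big(x+\beta A^\tr(y-f(Ax)),\ \frac{\beta\lambda}{L_0+L}\Big)
\]
satisfies $\phi(x)\le K\phi^*$.
\end{proposition}

\begin{proof}
Let $x^*$ minimize $\phi$, and put $r=y-f(Ax)$ and $r^*=y-f(Ax^*)$. Then
$r-r^*=DA(x^*-x)$, where $D$ is diagonal with entries in $[L_0,L]$. Put
$g_i=(L_0+L)/D_{ii}\in[1+1/\kappa,1+\kappa]$. The fixed point equation says that
$(L_0+L)A^\tr r$ is a subgradient of $\lambda\|\cdot\|_1$ at $x$. Hence
\[
  \sum_ig_ir_i(r_i-r_i^*)=(L_0+L)\,r^\tr A(x^*-x)\le\lambda\|x^*\|_1-\lambda\|x\|_1 .
\]
The convex function $g^2-4K(g-1)$ vanishes at $1+1/\kappa$ and at $1+\kappa$, so
$g_i^2\le4K(g_i-1)$. This discriminant condition gives
$g_ir_i(r_i-r_i^*)\ge r_i^2-K(r_i^*)^2$. Summing over $i$ yields
$\phi(x)\le K\|r^*\|_2^2+\lambda\|x^*\|_1\le K\phi^*$.
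\end{proof}

\end{document}
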